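\documentclass[12pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Prx}{\Pr\nolimits_x}
\newcommand{\Prn}{\Pr\nolimits_*}
\newcommand{\Exn}{\mathbf{E}_*}
\newcommand{\Sig}{\mathrm{Sig}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle_T}

\title{The Price of Noise and the Value of Rereading:\\
Time-Space Lower Bounds for Multi-Pass Parity Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that learning parities from equations of bias $\eps$, with $q$ passes over the equations, takes either $\Omega\big(n^2/(q\eps^2)\big)$ bits of memory or $2^{\Omega(n)}$ samples. Both hidden constants are absolute.

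In more detail, a learner has to recover a random $x\in\bits^n$ from a stream of random linear equations modulo~2, each of which holds with probability $\frac{1+\eps}{2}$. It may read the stream $q$ times. The case $q=\eps=1$ is a theorem of Raz~\cite{Raz16}.

Without noise, the best previous bound lost a factor that is doubly exponential in~$q$~\cite{LTWY}. Ours is optimal, up to a constant factor, for all $q\le n$. With noise and one pass, the best previous memory bound was $\Omega(n^2/\eps)$. Ours is again optimal, and proves a conjecture of Garg, Kothari, Liu and Raz~\cite{GKLR}.

In the original setting of one pass and no noise, we raise the memory threshold in Raz's theorem from $\frac{n^2}{20}$ to $\frac{n^2}{6}$. It cannot be raised beyond $\frac{n^2}{4}$.
\end{abstract}
\newpage

\section{Introduction}

A learner that sees each sample once can find an unknown parity by storing $O(n)$ equations, in $O(n^2)$ bits. If the equations only have bias $\eps$ towards being correct, it can store $O(n/\eps^2)$ of them and search for the parity that fits best. If the equations are exact and may be read $O(n)$ times, then $O(n)$ bits suffice, by Wiedemann's algorithm~\cite{Wie} (see~\cite{LNY}).

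Raz~\cite{Raz16} proved that the first of these algorithms is optimal in its use of memory, up to a constant factor, unless exponentially many samples are available. We prove one lower bound that shows the same for all three. We first describe where it stands in learning theory, complexity theory and cryptography.

\subsection{Learning Theory}

The study of learning with bounded memory goes back to Shamir~\cite{Shamir} and to Steinhardt, Valiant and Wager~\cite{SVW}. Settling a conjecture of the latter, Raz~\cite{Raz16} showed that for every $c<\frac1{20}$, a one-pass parity learner with $cn^2$ bits of memory needs $2^{\Omega(n)}$ samples. The theorem was later extended to many other concept classes~\cite{KRT,Raz17,MM,BOY,GRT18}.

Garg, Kothari, Liu and Raz~\cite{GKLR} showed that noise increases the memory requirement: a one-pass learner needs $\Omega(n^2/\eps)$ bits or exponentially many samples. They conjectured that the right bound is $\Omega(n^2/\eps^2)$.\footnote{Their parameter $\eps$ is half of ours.} The case $q=1$ of our main theorem is this conjecture, for the entire range of $\eps$. Thus a one-pass learner needs, up to a constant factor, as much memory as it takes to store enough noisy samples to determine the answer.

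\begin{remark}
For one pass and no noise, the best earlier constant that we know of is $\frac1{12}$. It follows from Theorem~1 of~\cite{GRT18}, applied to inner product with $k'$ close to $\frac n2$ and $\ell'$ close to $\frac n4$. We obtain $\frac16$. As pointed out in~\cite{Raz16}, $\frac{n^2}{4}+O(n)$ bits are enough to learn from polynomially many samples.
\end{remark}

\subsection{Computational Complexity}

A learner that makes $q$ passes is an oblivious branching program that reads each input symbol $q$ times. The usual way to bound such programs is to cut the input in two and appeal to communication complexity. That fails here, because either half of a long stream determines $x$. The one-pass arguments do not apply directly either, because from the second pass on, the next sample may be correlated with the memory.

Garg, Raz and Tal~\cite{GRT19} proved that two passes require $\Omega(n^{1.5})$ bits or $2^{\Omega(\sqrt n)}$ samples. The closest work to ours is that of Lyu, Tal, Wu and Yang~\cite{LTWY}, who proved that $q$ passes require $n^2/c_q$ bits or $2^{n/c_q}$ samples, where $c_q=O(100^{3^q})$. This is tight for constant $q$, and is non-trivial only for $q=O(\log\log n)$. Multi-pass bounds for related problems with a very weak signal appear in~\cite{DS,DH}.

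We replace $c_q$ by $O(q)$ in the memory bound, and by an absolute constant in the sample bound. For example, $n^{0.99}$ passes still leave the learner in need of super-linear memory. The factor $q$ is necessary. An algorithm with $O(n^2/\log q)$ bits was given in~\cite{LTWY}, and we verify in Section~\ref{sec:upper} that Coppersmith's block version of Wiedemann's algorithm~\cite{Cop} can be adapted to use $O(n^2/q)$ bits.

\subsection{Cryptography}

In the bounded-storage encryption scheme of~\cite{Raz16}, the key is $x$, and a message bit is masked by $a\cdot x$ for a fresh public random string $a$. Suppose that all past pairs $(a_t,a_t\cdot x)$ are kept in an archive of length at most $2^{n/40}$. An attacker with $S$ bits of memory scans the archive $q$ times, and afterwards receives the next string $a$. If $qS\le\frac{n^2}{15}$, the attacker's advantage in predicting the next mask is $2^{-\Omega(n)}$. This follows from Theorem~\ref{thm:const2} and Lemma~\ref{lem:blind}.

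\subsection{Our Results}

\subsubsection*{Parity Learning with Bias $\eps$}

Let $0<\eps\le1$, and let $x$ be uniform in $\bits^n$. Given $x$, the samples $(a_1,b_1),\ldots,(a_m,b_m)$ are independent. Each $a_t$ is uniform in $\bits^n$, and $b_t$ is the inner product $a_t\cdot x$ modulo~2, flipped independently with probability $\frac{1-\eps}{2}$. The noiseless problem is $\eps=1$. A $q$-pass algorithm reads the same stream $q$ times, in the same order, and then outputs a guess $\tilde x$.

\subsubsection*{Main Result}

\begin{theorem}\label{thm:main1}
Let $n$ be larger than an absolute constant, let $0<\eps\le1$, and let $q,S\ge1$. Suppose that an algorithm with $S$ bits of memory makes $q$ passes over at most $2^{n/40}$ samples of bias $\eps$, where
$$S\le 10^{-9}\cdot\frac{n^2}{q\,\eps^2}.$$
Then $\Pr[\tilde x=x]\le 2\cdot2^{-n/20}$.
\end{theorem}

\subsubsection*{The Noiseless Case}

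For $\eps=1$ we get much better constants, and a matching algorithm.

\begin{theorem}\label{thm:const1}
Fix $\alpha,c>0$. Suppose that an algorithm makes $q$ passes over at most $2^{\alpha n}$ samples, with $S$ bits of memory, where $1\le S\le cn^2/q$. Then $\Pr[\tilde x=x]\le2^{-\Omega(n)}$ in each of the following cases:
\begin{enumerate}
\item $q$ is arbitrary, $\alpha<\frac13$ and $c<\frac{(1-3\alpha)^2}{14}$.
\item $q=1$, $\alpha<\frac12$ and $c<\frac{(1-2\alpha)^2}{6}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:upper}
For every $1\le q\le n$, some algorithm finds $x$ with probability at least $0.99$, using $O(n)$ noiseless samples, at most $q$ passes and $O(n^2/q)$ bits of memory.
\end{theorem}

Theorems~\ref{thm:main1} and~\ref{thm:const1} are proved in Section~\ref{sec:lower}, as Theorems~\ref{thm:main2} and~\ref{thm:const2}. Those versions apply to non-uniform branching programs, and let the learner output exponentially many guesses. Theorem~\ref{thm:upper} is proved in Section~\ref{sec:upper}.

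\begin{remark}
We do not know whether Theorem~\ref{thm:main1} is tight when there are both noise and many passes. Also, our theorems concern recovering $x$ and predicting fresh labels. They do not address distinguishing the stream from a random one.
\end{remark}

\section{Preliminaries}

Write $[m]=\{1,\ldots,m\}$, and let $\log$ denote the logarithm to base~2. Let $Z=\bits^n\times\bits$ be the set of possible samples. For $z=(a,b)\in Z$, let
$$\chi_z(x)=(-1)^{a\cdot x+b}.$$

We use three distributions for the stream $z_1,\ldots,z_m$. Under $\Prx$, the secret $x$ is fixed, and the samples are independent, each taking the value $z$ with probability
$$\frac{1+\eps\chi_z(x)}{|Z|}.$$
Under $\Pr$, we choose $x$ uniformly and then draw the stream from $\Prx$. Under the \emph{null distribution} $\Prn$, there is no secret, and the samples are independent and uniform in $Z$. Expectation under $\Prn$ is written $\Exn$.

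For a non-empty $T\subseteq\bits^n$ and a real function $\varphi$ on $\bits^n$, let $\avg{\varphi}$ be the average of $\varphi$ over $T$. For uniform $z\in Z$, the expectation of $\chi_z(x)\chi_z(x')$ is 1 if $x=x'$ and 0 otherwise. Expanding the square gives Parseval's identity, in the form
\begin{equation}\label{eq:parseval}
\Ex_{z}\left[\avg{\varphi\chi_z}^2\right]=\frac{\avg{\varphi^2}}{|T|}.
\end{equation}

\section{Proof Outline}

\subsubsection*{The High-Level Approach}

We model the learner by a branching program, and compare its behavior under $\Prx$ with its behavior under $\Prn$. Let $f_v(x)$ be the ratio between the two probabilities of reaching a vertex $v$. We fix a threshold $K=2^{\Theta(n)}$, call $x$ \emph{significant} at $v$ if $f_v(x)>K$, and discard the computation once its secret becomes significant. The remaining computations say little about $x$, so the task is to show that little is discarded.

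The proof has two parts. For read-once programs, we show that a vertex that is not very unlikely under $\Prn$ has very few significant secrets. We then reduce multi-pass programs to this statement.

Stopping at significant values, and controlling a high moment by convexity, are ideas of Raz~\cite{Raz17} and of Garg, Raz and Tal~\cite{GRT18}. Those works follow the posterior distribution of $x$. Renormalizing it after each sample requires further stopping rules, which are a main source of difficulty in~\cite{GRT19,LTWY}. Ratios with respect to $\Prn$ need no renormalization. Truncated likelihood ratios with respect to a null distribution were used for other memory lower bounds in~\cite{DS,GHPS}.

\subsubsection*{From Many Passes to One}

As in~\cite{GRT19,LTWY}, we fix the states at which the passes begin, and run the first $j$ passes side by side as one read-once program. The new step is to truncate the likelihood ratio of \emph{every time interval} of this program, and not only of its prefixes.

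Take the first pass in which some interval becomes significant, and the first such interval. This cuts the stream into three independent parts. The part before the interval has ratio at most $K$, and the interval itself has ratio at most $2K$. The part after it has so far been read only by earlier passes, so its ratio is also at most $K$. Hence we can replace $\Prx$ by $\Prn$ at a total cost of $2K^3$, whatever the number of passes. Under $\Prn$ the secret is independent of the computation, and is therefore rarely significant.

\subsubsection*{Lower Bounds for Truncated Programs}

Suppose that a large set $T$ of secrets is significant at a vertex $s$. The average $\avg{f_v}$ starts at 1 and exceeds $K$ at $s$. By Equation~\eqref{eq:parseval}, only a $2^{-\Omega(n)}$ fraction of the samples move it noticeably. Call such steps \emph{heavy}. Since a step can at most double the average, $\Omega(n)$ heavy steps are needed, and $s$ has probability $2^{-\Omega(n^2)}$. Lemma~\ref{lem:moments} makes this precise.

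With noise, a heavy step gains a factor of at most $1+\eps$. This is the source of the bound $n^2/\eps$ in~\cite{GKLR}. To do better, we walk backwards from $s$, and transfer the factors $1+\eps\chi_{z_t}$ of the heavy steps into a weight function. If the weight ends up as a product of $N$ factors taken from the stream, then by Lemma~\ref{lem:typical} it is at most $e^{O(\eps\sqrt{nN})}$ almost everywhere. It can therefore account for a gain of $K$ only if $N=\Omega(n/\eps^2)$.

The obstacle is that heaviness now depends on the weight, and so on later samples. It is no longer clear that many heavy steps are improbable. We therefore transfer each factor only with probability $\frac12$, and compensate by replacing $\eps$ with $2\eps$. Once the transferred samples are fixed, all the weights are fixed, and each heavy step that was \emph{not} transferred again costs $2^{-\Omega(n)}$ in probability. This is Lemma~\ref{lem:noise}.

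\section{Correlations with a Random Stream}

This section proves a property of the null distribution that does not involve any learner. It resembles Chang's lemma~\cite{Chang}, with linear independence replaced by membership in a random stream. The proof uses Maurey's sampling argument (see~\cite{Pisier}).

Call a sequence $z_1,\ldots,z_m\in Z$ \emph{typical} if for every $I\subseteq[m]$, fewer than $2^{n/2}$ strings $x$ satisfy
\begin{equation}\label{eq:typical}
\sum_{t\in I}\chi_{z_t}(x)>26\sqrt{n|I|}.
\end{equation}

\begin{lemma}\label{lem:typical}
Let $n\ge4$ and $m\le2^{n/40}$. Under $\Prn$, the sequence $z_1,\ldots,z_m$ is typical with probability at least $1-2^{-n}$.
\end{lemma}

\begin{proof}
For $k\in[m]$, let $\eta_k=\sqrt{2n/k}$. For a tuple $X=(x_1,\ldots,x_k)$ of strings in $\bits^n$, let
$$e_X(a)=\frac1k\sum_{i=1}^k(-1)^{a\cdot x_i},\qquad D_X=\{a:|e_X(a)|\ge2\eta_k\}.$$
Call $X$ \emph{sparse} if $|D_X|\le m2^{n/2}$. For a fixed sparse $k$-tuple, the probability that $a_t\in D_X$ for at least $5k$ indices $t$ is at most
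$$m^{5k}\left(m2^{-n/2}\right)^{5k}\le2^{-9nk/4}.$$
There are $2^{nk}$ tuples of length $k$, and $\sum_{k\ge1}2^{-5nk/4}\le2^{-n}$. So with probability at least $1-2^{-n}$, for every $k$ and every sparse $k$-tuple $X$, fewer than $5k$ indices satisfy $a_t\in D_X$. We show that in this case the sequence is typical.

Let $T$ be any set of at least $2^{n/2}$ strings, and let $e_T(a)$ be the average of $(-1)^{a\cdot x}$ over $x\in T$. Fix $k\in[m]$, and draw $X$ uniformly from $T^k$. By Hoeffding's inequality, each $a$ satisfies $|e_X(a)-e_T(a)|\ge\eta_k$ with probability at most $2e^{-n}$. Since $2^n\cdot2e^{-n}<1$, some $X$ has $|e_X(a)-e_T(a)|<\eta_k$ for all $a$. For this $X$,
$$\{a:|e_T(a)|\ge3\eta_k\}\subseteq D_X\subseteq\{a:|e_T(a)|\ge\eta_k\}.$$
By Equation~\eqref{eq:parseval}, the set on the right has size at most $2^n/(|T|\eta_k^2)\le m2^{n/2}$, so $X$ is sparse. Hence fewer than $5k$ indices satisfy $|e_T(a_t)|\ge3\eta_k$.

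Let $\beta_1\ge\cdots\ge\beta_m$ be the numbers $|e_T(a_t)|$ in sorted order. For $j\ge5$, taking $k=\lfloor j/5\rfloor\ge j/9$ gives $\beta_j<3\eta_k\le13\sqrt{n/j}$. For $j<5$ the bound $\beta_j\le13\sqrt{n/j}$ holds because $\beta_j\le1$. Therefore, for every $I$,
$$\avg{\sum_{t\in I}\chi_{z_t}}\le\sum_{j=1}^{|I|}\beta_j\le26\sqrt{n|I|}.$$
So Equation~\eqref{eq:typical} cannot hold for all $x\in T$. As $T$ was an arbitrary set of at least $2^{n/2}$ strings, the sequence is typical.
\end{proof}

\section{Branching Programs for Parity Learning}

\subsection{Read-Once and Multi-Pass Programs}

\begin{definition}{\bf Read-Once Program:}
A read-once program of length $m$ is a finite directed multigraph with layers $0,\ldots,m$. For every $t\in[m]$ and $z\in Z$, each vertex of layer $t-1$ has exactly one outgoing edge labeled $z$, and it leads to layer $t$. There are no other edges.
\end{definition}

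Let $u$ be in layer $i$ and $v$ in layer $t\ge i$. We write $u\to v$ for the event that the path from $u$ labeled $z_{i+1},\ldots,z_t$ ends at $v$, and we set
$$p(u,v)=\Prn[u\to v].$$

\begin{definition}{\bf $q$-Pass Program:}
A $q$-pass program of length $m$ and width $d$ consists of read-once programs $B_1,\ldots,B_q$ of length $m$, with at most $d$ vertices per layer. Layer~0 of $B_1$ is a single start vertex, and for $j<q$, layer $m$ of $B_j$ is layer~0 of $B_{j+1}$. The vertices in layer $m$ of $B_q$ are the leaves. Each leaf carries a subset of $\bits^n$, called its output.

{\bf Computation-Path:} From the start vertex, follow the labels $z_1,\ldots,z_m$ through $B_1$, then the same labels through $B_2$, and so on. The leaf reached is denoted $\Lambda$.

{\bf Success Probability:} This is the probability, under $\Pr$, that $x$ lies in the output of $\Lambda$.
\end{definition}

An algorithm with $S$ bits of memory gives a program of width $2^S$. If the algorithm is randomized, we first fix its coins so as to maximize the success probability.

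\subsection{Blind Programs}

Our lower bounds establish the following property.

\begin{definition}{\bf $(K,\delta)$-Blind Program:}
A $q$-pass program is $(K,\delta)$-blind if there is an event $E$, depending on $x$ and the stream, such that $\Pr[E]\le\delta$ and, for every $x$ and every leaf $\lambda$,
\begin{equation}\label{eq:blind}
\Prx[\Lambda=\lambda,\ \neg E]\le K\cdot\Prn[\Lambda=\lambda].
\end{equation}
\end{definition}

\begin{lemma}\label{lem:blind}
Let $B$ be $(K,\delta)$-blind.
\begin{enumerate}
\item If all outputs have size at most $L$, the success probability is at most $\delta+KL2^{-n}$.
\item For a fresh uniform $a\in\bits^n$, any function of $\Lambda$ and $a$ equals $a\cdot x$ with probability at most $\frac12+\delta+K2^{-n/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, sum Equation~\eqref{eq:blind} over all $\lambda$ and all $x$ in the output of $\lambda$, divide by $2^n$, and add $\Pr[E]$.

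For the second, let $\varphi_\lambda(x)$ be the left side of Equation~\eqref{eq:blind}, and let $T=\bits^n$. The probability of a correct prediction exceeds that of a wrong one by at most $\delta+\sum_\lambda\Ex_z|\avg{\varphi_\lambda\chi_z}|$. By Cauchy--Schwarz and Equation~\eqref{eq:parseval}, the term of $\lambda$ is at most $K2^{-n/2}\Prn[\Lambda=\lambda]$.
\end{proof}

\subsection{Truncated Programs}

Consider a read-once program whose layer~0 is a single vertex, from which all vertices are reachable. Let $V_t$ be the vertex reached after $t$ samples. For $v$ in layer $t$, let $p(v)=\Prn[V_t=v]$.

\begin{definition}{\bf $K$-Truncated Program:}\label{def:trunc}
Let $K\ge1$. A program as above is $K$-truncated if each vertex $v$ is labeled by two real functions $f_v,g_v$ on $\bits^n$, such that for all $x$:
\begin{enumerate}
\item {\bf Start vertex:} $f_{V_0}(x)=g_{V_0}(x)=1$.
\item {\bf Truncation:} $0\le g_v(x)\le\min\{f_v(x),K\}$ for every $v$.
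\item {\bf Soundness:} For every $v$ in a layer $t\ge1$,
$$f_v(x)\le\Exn\left[\,g_{V_{t-1}}(x)\left(1+\eps\chi_{z_t}(x)\right)\;\middle|\;V_t=v\right].$$
\end{enumerate}
The set of significant secrets at $v$ is $\Sig(v)=\{x:f_v(x)>K\}$.
\end{definition}

These properties imply that $f_v(x)\le2K$ for all $v$ and $x$.

\section{From Multi-Pass Programs to Truncated Programs}

Fix $K\ge1$ throughout this section.

\subsection{Truncating All Intervals}

In any read-once program, we define a function $f_{u,v}$ and a set $\Sig(u,v)$ for every pair with $p(u,v)>0$, by induction on the distance between their layers.

A \emph{subpath} of a path is a contiguous part of it. It is \emph{proper} if it is not the whole path. A path from $u$ to $v$ is \emph{significant for $x$} if $x\in\Sig(u,v)$. A path is \emph{clean for $x$} if none of its subpaths is significant for $x$, and \emph{almost clean for $x$} if none of its proper subpaths is. Define
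$$f_{u,v}(x)=\frac{\Prx[\,u\to v\text{ along a path that is almost clean for }x\,]}{p(u,v)},$$
$$\Sig(u,v)=\{x:f_{u,v}(x)>K\}.$$
The definition of $f_{u,v}$ refers only to pairs at a smaller distance, so it is not circular. Note that $f_{u,u}=1$, so paths of length~0 are never significant.

Let $g_{u,v}(x)$ be 0 for $x\in\Sig(u,v)$, and $f_{u,v}(x)$ otherwise. Then
\begin{equation}\label{eq:clean}
\Prx[\,u\to v\text{ along a path that is clean for }x\,]=g_{u,v}(x)\,p(u,v)\le K\,p(u,v).
\end{equation}

\begin{lemma}\label{lem:intervals}
For every vertex $u$, the vertices $v$ reachable from $u$, labeled by $f_{u,v}$ and $g_{u,v}$, form a $K$-truncated program. In particular, $f_{u,v}\le2K$.
\end{lemma}

\begin{proof}
Only soundness needs an argument. Removing the last edge of an almost clean path leaves a clean path. Under $\Prx$, the last sample is independent of the earlier ones. Hence, by Equation~\eqref{eq:clean}, for $v\ne u$,
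$$f_{u,v}(x)\,p(u,v)\le\sum_{v',z}g_{u,v'}(x)\,p(u,v')\cdot\frac{1+\eps\chi_z(x)}{|Z|},$$
where the sum is over the vertices $v'$ reachable from $u$ and the labels $z$ of edges from $v'$ to $v$. Dividing by $p(u,v)$ gives soundness.
\end{proof}

\subsection{The Reduction}

Let $B=(B_1,\ldots,B_q)$ be a $q$-pass program. For $0\le j\le q$, let $B^j$ be the product of $B_1,\ldots,B_j$. A vertex in layer $t$ of $B^j$ is a tuple $(v_1,\ldots,v_j)$, with $v_e$ in layer $t$ of $B_e$, and an edge labeled $z$ follows the label $z$ in every coordinate. The program $B^0$ has one vertex per layer. All its paths are clean, since there $p(u,v)=1$ and so $f_{u,v}\le1$.

Let $V^j_t$ be the tuple of vertices that the computation-path visits in layer $t$ of $B_1,\ldots,B_j$. Then $V^j_0,\ldots,V^j_m$ is a path in $B^j$, labeled $z_1,\ldots,z_m$. We call it the \emph{$j$-th product path}. Its first vertex may depend on the entire stream. Below, $p$ and $\Sig$ refer to the product program that contains their arguments.

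\begin{lemma}\label{lem:reduction}
Let $B$ be a $q$-pass program of length $m$ and width $d$.
\begin{enumerate}
\item $B$ is $(K,\delta)$-blind, for
$$\delta=2K^3\sum_{j=1}^q\ \sum_{0\le i<t\le m}2^{-n}\,\Exn\left|\Sig(V^j_i,V^j_t)\right|.$$
\item For all $j\in[q]$, $i<t$ and $\theta>0$,
$$\Prn\left[p(V^j_i,V^j_t)<\theta\right]\le d^q\,\theta.$$
\item Let $j\in[q]$ and $i<t$, and let $A$ be an event determined by $z_{i+1},\ldots,z_t$. Put $\beta(u,v)=\Prn[A\mid u\to v]$. Then
$$\Exn\left[\beta(V^j_i,V^j_t)\right]=\Prn[A].$$
\end{enumerate}
\end{lemma}

\begin{proof}
All three items rest on one factorization.

\subsubsection*{The Factorization:}

Let $\sigma,u,v$ be vertices in layers $0,i,t$ of $B^j$, respectively. Put $v^-=(v_1,\ldots,v_{j-1})$ and $\sigma^+=(\sigma_2,\ldots,\sigma_j)$. These are vertices in layers $t$ and $m$ of $B^{j-1}$. Since $\sigma_1$ must be the start vertex, $\sigma\mapsto\sigma^+$ is a bijection from layer~0 of $B^j$ to layer $m$ of $B^{j-1}$. We claim that
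\begin{equation}\label{eq:factor}
\{V^j_0=\sigma,\ V^j_i=u,\ V^j_t=v\}=\{\sigma\to u\}\cap\{u\to v\}\cap\{v^-\to\sigma^+\}.
\end{equation}
The left side implies the right, because each pass ends where the next begins. Conversely, assume the right side. If pass $e\le j$ begins at $\sigma_e$, then it visits $u_e$ and $v_e$, and if $e<j$ it ends at $\sigma_{e+1}$. Pass~1 begins at $\sigma_1$, so the left side follows by induction on $e$.

The three events on the right depend on disjoint sets of samples. They are therefore independent, both under $\Prn$ and under each $\Prx$. In particular,
\begin{equation}\label{eq:factor2}
\Prn[V^j_0=\sigma,\ V^j_i=u,\ V^j_t=v]=p(\sigma,u)\,p(u,v)\,p(v^-,\sigma^+).
\end{equation}

\subsubsection*{$B$ is Blind:}

Let $E$ be the event that some product path is not clean for $x$.

The last vertex $v=V^q_m$ of the $q$-th product path determines its first vertex $\sigma$, through $\sigma^+=v^-$. By the same induction on the passes, $V^q_m=v$ holds if and only if $\sigma\to v$. So Equation~\eqref{eq:clean} gives $\Prx[V^q_m=v,\ \neg E]\le K\,\Prn[V^q_m=v]$. Summing over all $v$ with $v_q=\lambda$ proves Equation~\eqref{eq:blind}.

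It remains to bound $\Pr[E]$. Fix $x$, and suppose that $E$ occurs. Among the triples $(j,i,t)$ with $x\in\Sig(V^j_i,V^j_t)$, choose first the smallest $j$, then the smallest $t$, and then the largest $i$. We have $j\ge1$ and $i<t$. Write $\sigma,u,v$ for $V^j_0,V^j_i,V^j_t$. Then:
\begin{itemize}
\item The path from $\sigma$ to $u$ is clean, since all its subpaths end before layer $t$.
\item The path from $u$ to $v$ is almost clean, since each proper subpath either ends before layer $t$, or ends at layer $t$ and begins after layer $i$.
\item The path from $v^-$ to $\sigma^+$ is clean in $B^{j-1}$, since it is part of the $(j-1)$-th product path.
\end{itemize}
For fixed $j,i,t,\sigma,u,v$, these are three events that depend on disjoint sets of samples. By Equation~\eqref{eq:clean} and Lemma~\ref{lem:intervals}, they occur together under $\Prx$ with probability at most
$$K\,p(\sigma,u)\cdot2K\,p(u,v)\cdot K\,p(v^-,\sigma^+).$$
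Sum this over all choices with $x\in\Sig(u,v)$. By Equation~\eqref{eq:factor2},
$$\Prx[E]\le2K^3\sum_{j=1}^q\sum_{i<t}\Prn\left[x\in\Sig(V^j_i,V^j_t)\right].$$
Averaging over $x$ proves the first item.

\subsubsection*{The Other Two Items:}

By Equation~\eqref{eq:factor2}, the probability in the second item is at most
$$\theta\sum_v\sum_\sigma p(v^-,\sigma^+)\sum_up(\sigma,u).$$
The sum over $u$ is 1, and then the sum over $\sigma$ is 1. There are at most $d^q$ choices for $v$.

For the third item, intersect Equation~\eqref{eq:factor} with $A$ and use independence:
$$\Prn[A]=\sum_{\sigma,u,v}p(\sigma,u)\cdot p(u,v)\,\beta(u,v)\cdot p(v^-,\sigma^+)=\Exn\left[\beta(V^j_i,V^j_t)\right].$$
\end{proof}

\section{Time-Space Lower Bounds for Parity Learning}\label{sec:lower}

We prove two bounds on the number of significant secrets in a truncated program, and then combine them with Lemma~\ref{lem:reduction}.

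\subsection{Truncated Programs with Any Bias}

\begin{lemma}\label{lem:moments}
Let $\ell,h\ge1$ be integers and let $K=2^\ell$. Let $s$ be a vertex of a $K$-truncated program of length at most $m$. If $|\Sig(s)|\ge mK2^h$, then
$$p(s)<16\cdot2^{-\ell h-\ell^2/2}.$$
\end{lemma}

\begin{proof}
Let $T=\Sig(s)$ and $F_t=\avg{f_{V_t}}$. For an integer $k\ge1$, let $M_k=\max_t\Exn[F_t^k]$. Since $F_0=1$, we have $M_k\ge1$.

Fix $t\ge1$, and put $G=\avg{g_{V_{t-1}}}$ and $\Delta=\avg{g_{V_{t-1}}\chi_{z_t}}$. Then $|\Delta|\le G\le F_{t-1}$. By soundness, $F_t\le\Exn[G+\eps\Delta\mid V_t]$, so by Jensen's inequality,
$$\Exn[F_t^k]\le\Exn\left[(G+\eps\Delta)^k\right].$$
Given $V_{t-1}$, the sample $z_t$ is uniform. Flipping $b_t$ negates $\Delta$, so the odd conditional moments of $\Delta$ vanish. In particular, $M_1=1$. By Equation~\eqref{eq:parseval} and truncation,
$$\Exn[\Delta^2\mid V_{t-1}]\le\frac{KG}{|T|}.$$
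Let $k\ge2$, and expand $(G+\eps\Delta)^k$. For even $j\ge2$, we have $G^{k-j}(\eps\Delta)^j\le G^{k-2}\Delta^2$, and the coefficients $\binom kj$ of these terms sum to less than $2^{k-1}$. Hence
$$\Exn[F_t^k]\le\Exn[F_{t-1}^k]+2^{k-1}\cdot\frac{K}{|T|}\cdot M_{k-1}.$$
Summing over at most $m$ steps, and using $mK/|T|\le2^{-h}$,
$$M_k\le1+2^{k-1-h}M_{k-1}\le\left(1+2^{k-1-h}\right)M_{k-1}.$$
Since $\prod_{i\ge1}(1+2^{-i})\le e$, it follows that
$$M_{h+\ell}\le\prod_{i=1-h}^{\ell-1}(1+2^i)\le2e^2\cdot2^{\ell(\ell-1)/2}<16\cdot2^{\ell^2/2}.$$
On the other hand, $\avg{f_s}>2^\ell$, so $M_{h+\ell}\ge p(s)\cdot2^{\ell(h+\ell)}$.
\end{proof}

\subsection{Truncated Programs with Small Bias}

\begin{lemma}\label{lem:noise}
Let $n$ be larger than an absolute constant, let $m\le2^{n/40}$ and let $\eps^2\le10^{-7}$. Put
$$K=2^{\lfloor n/40\rfloor},\qquad N=\left\lfloor\frac{n}{10^7\eps^2}\right\rfloor.$$
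Let $s$ be a vertex in layer $r\in[m]$ of a $K$-truncated program, such that
\begin{enumerate}
\item $p(s)\ge2^{-nN/12}$, and
\item $\Prn[\,z_1,\ldots,z_r\text{ is not typical}\mid V_r=s\,]\le2^{-n/4}$.
\end{enumerate}
Then $|\Sig(s)|<2^{3n/4}$.
\end{lemma}

\begin{proof}
Let $T=\Sig(s)$, and suppose that $|T|\ge2^{3n/4}$. Note that $N\ge n$. We add to the probability space of $\Prn$ fair coins $c_1,\ldots,c_r\in\bits$, independent of each other and of the samples.

\subsubsection*{The Weights:}

We define random functions $w_r,w_{r-1},\ldots,w_0$ on $\bits^n$, starting from $w_r=1$. Given $w_t$, with $t\ge1$, let
$$\Delta_t=\avg{w_t\,g_{V_{t-1}}\,\chi_{z_t}}.$$
Step $t$ is \emph{heavy} if $|\Delta_t|\ge1/m$. A heavy step is \emph{recorded} if $c_t=1$, and \emph{skipped} if $c_t=0$. Define
$$w'_{t-1}=\begin{cases}w_t\cdot(1+2\eps\chi_{z_t})&\text{if step $t$ is recorded,}\\ w_t&\text{otherwise,}\end{cases}
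\qquad\quad w_{t-1}=\min\left\{w'_{t-1},\tfrac K2\right\},$$
where the minimum is pointwise. Thus $0\le w_t\le K/2$ and $0\le w'_t\le K$. Let $I$ be the set of recorded steps, and $J$ the set of skipped steps.

The construction has the following two properties.
\begin{itemize}
\item[(a)] The function $w_t$ is determined by $V_t$, $z_{t+1},\ldots,z_r$ and $c_{t+1},\ldots,c_r$.
\item[(b)] All the functions $w_0,\ldots,w_r$ are determined by $I$ and $(z_t)_{t\in I}$.
\end{itemize}

\subsubsection*{Few Steps are Recorded:}

We show that
\begin{equation}\label{eq:few}
\Prn\left[\,|I|>N\mid V_r=s\,\right]\le2\cdot2^{-n/4}.
\end{equation}

First consider the event that $|I|>N$ and $|J|<|I|/3$. Fix the samples, and reveal the coins in the order $c_r,\ldots,c_1$. Whether step $t$ is heavy is known before $c_t$ is revealed. Hence $(3/2)^{|I|}(1/2)^{|J|}$ has expectation~1. On our event this quantity is at least $2^{N/4}$, because $\log\frac32-\frac13>\frac14$. So the event has probability at most $2^{-N/4}\le2^{-n/4}$. This holds for every fixing of the samples, and therefore also given $V_r=s$.

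Next consider the event that $|I|>N$ and $|J|\ge|I|/3$. We bound its probability before conditioning on $V_r=s$. For a fixed vertex $v$ and a fixed function $0\le w\le K$, Equation~\eqref{eq:parseval} and Markov's inequality show that the fraction of $z\in Z$ with $|\avg{w\,g_v\,\chi_z}|\ge1/m$ is at most
$$\pi=m^2K^4\,2^{-3n/4}.$$
Since $m,K\le2^{n/40}$, we have $m^4\pi\le2^{-n/2}$.

Fix disjoint sets $I_0,J_0\subseteq[r]$, of sizes $k$ and $\lceil k/3\rceil$, and values $y=(y_t)_{t\in I_0}\in Z^{I_0}$. Consider the event
\begin{equation}\label{eq:pattern}
I=I_0,\qquad(z_t)_{t\in I_0}=y,\qquad J\supseteq J_0.
\end{equation}
By~(b), on this event each $w_t$ equals a fixed function $\bar w_t$, which depends only on $I_0$ and $y$. So the event implies that
$$z_t=y_t\ \text{ for all }t\in I_0,\qquad\left|\avg{\bar w_t\,g_{V_{t-1}}\,\chi_{z_t}}\right|\ge\tfrac1m\ \text{ for all }t\in J_0.$$
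Here the condition at time $t$ involves only $z_1,\ldots,z_t$. Given $z_1,\ldots,z_{t-1}$, it has probability $1/|Z|$ if $t\in I_0$, and at most $\pi$ if $t\in J_0$. Hence the event~\eqref{eq:pattern} has probability at most $|Z|^{-k}\pi^{\lceil k/3\rceil}$. Summing over $y$, $I_0$ and $J_0$,
$$\Prn\left[\,|I|=k,\ |J|\ge k/3\,\right]\le m^k(m\pi)^{\lceil k/3\rceil}\le(m^4\pi)^{k/3}\le2^{-nk/6}.$$
The sum over $k>N$ is at most $2^{-nN/6}$. By the first assumption, conditioning on $V_r=s$ raises this to at most $2^{-nN/12}\le2^{-n/4}$. This proves Equation~\eqref{eq:few}.

\subsubsection*{Capping the Weights Costs Little:}

We show that for every $t\in[r]$,
\begin{equation}\label{eq:cap}
\Exn\left[\avg{w'_{t-1}-w_{t-1}}\;\middle|\;V_r=s\right]\le4K\cdot2^{-n/4}.
\end{equation}
Let $I_t=I\cap\{t,\ldots,r\}$. If $w'_{t-1}(x)\ne w_{t-1}(x)$, then
$$\frac K2<w'_{t-1}(x)\le\prod_{i\in I_t}\left(1+2\eps\chi_{z_i}(x)\right)\le\exp\Big(2\eps\sum_{i\in I_t}\chi_{z_i}(x)\Big).$$
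For large $n$ we have $\ln(K/2)\ge n/60$. Since $(26\cdot120)^2<10^7$, such an $x$ satisfies
$$\sum_{i\in I_t}\chi_{z_i}(x)>\frac{n}{120\,\eps}\ge26\sqrt{nN}.$$
If the samples are typical and $|I|\le N$, there are fewer than $2^{n/2}$ such strings, which is at most a $2^{-n/4}$ fraction of $T$. By the second assumption and Equation~\eqref{eq:few}, these two conditions fail with conditional probability at most $3\cdot2^{-n/4}$. Since $0\le w'_{t-1}-w_{t-1}\le K$ always, Equation~\eqref{eq:cap} follows.

\subsubsection*{Walking Back to the Start:}

Let
$$\Phi_t=\Exn\left[\avg{w_t\,f_{V_t}}\;\middle|\;V_r=s\right].$$
Then $\Phi_r=\avg{f_s}>K$, while $\Phi_0\le K/2$. We bound $\Phi_t-\Phi_{t-1}$, for $t\in[r]$.

Condition on $V_t$, $z_{t+1},\ldots,z_r$ and $c_{t+1},\ldots,c_r$. By~(a), this fixes the non-negative function $w_t$. It also determines whether $V_r=s$. The conditional distribution of $(V_{t-1},z_t)$ is the same as when we condition on $V_t$ alone. So soundness gives
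$$\Phi_t\le\Exn\left[\avg{w_t\,g_{V_{t-1}}}+\eps\Delta_t\;\middle|\;V_r=s\right].$$

Now condition instead on all the samples and on $c_{t+1},\ldots,c_r$, and average over $c_t$. If step $t$ is heavy, the average of $w'_{t-1}$ is $w_t(1+\eps\chi_{z_t})$, so the average of $\avg{w'_{t-1}\,g_{V_{t-1}}}$ is exactly $\avg{w_t\,g_{V_{t-1}}}+\eps\Delta_t$. If step $t$ is not heavy, then $w'_{t-1}=w_t$ and $\eps\Delta_t\le1/m$. Hence
$$\Phi_t\le\Exn\left[\avg{w'_{t-1}\,g_{V_{t-1}}}\;\middle|\;V_r=s\right]+\frac1m.$$
By truncation, $w'_{t-1}\,g_{V_{t-1}}\le w_{t-1}\,f_{V_{t-1}}+K\,(w'_{t-1}-w_{t-1})$. With Equation~\eqref{eq:cap}, we get
$$\Phi_t\le\Phi_{t-1}+4K^2\,2^{-n/4}+\frac1m.$$
Summing over $t$ gives
$$K<\frac K2+4mK^2\,2^{-n/4}+1\le\frac K2+2,$$
which is false for large $n$.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}\label{thm:main2}
Let $n$ be larger than an absolute constant, and let $0<\eps\le1$. Let $B$ be a $q$-pass program of length $m\le2^{n/40}$ and width $d\ge2$, for parity learning with bias $\eps$, such that
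$$q\log d\le10^{-9}\cdot\frac{n^2}{\eps^2}.$$
Then $B$ is $(2^{n/40},2^{-n/20})$-blind. In particular, if its outputs have size at most $2^{9n/10}$, its success probability is at most $2\cdot2^{-n/20}$.
\end{theorem}

\begin{proof}
The last sentence follows from blindness, by Lemma~\ref{lem:blind}.

If $\eps\le1/m$, every stream is at most $(1+\eps)^m\le e$ times as likely under $\Prx$ as under $\Prn$, so $B$ is $(e,0)$-blind. We may therefore assume that $\eps>1/m$, which implies $q\le n^2m^2$.

Let $\ell=\lfloor n/40\rfloor$ and $K=2^\ell$. Fix $j\in[q]$ and $i<t$, and write $U=V^j_i$ and $V=V^j_t$. We claim that
\begin{equation}\label{eq:rare}
\Prn\left[\,|\Sig(U,V)|\ge2^{3n/4}\,\right]\le2\cdot2^{-n/4}.
\end{equation}
For each value $(u,v)$ of $(U,V)$, we use the $K$-truncated program that starts at $u$, given by Lemma~\ref{lem:intervals}. In that program, $v$ has probability $p(u,v)$ and its set of significant secrets is $\Sig(u,v)$.

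Suppose first that $\eps^2>10^{-7}$, so that $d^q\le2^{n^2/100}$. Let $h=\lfloor7n/10\rfloor$. Then $mK2^h\le2^{3n/4}$, so by Lemma~\ref{lem:moments}, the event in Equation~\eqref{eq:rare} implies $p(U,V)<16\cdot2^{-\ell h}$. By the second item of Lemma~\ref{lem:reduction}, this has probability at most
$$2^{n^2/100-7n^2/400+O(n)}\le2^{-n/4}.$$

Suppose now that $\eps^2\le10^{-7}$, and let $N$ be as in Lemma~\ref{lem:noise}. Since $N\ge n/(2\cdot10^7\eps^2)$, we have $d^q\le2^{nN/24}$. The event in Equation~\eqref{eq:rare} implies that one of the two assumptions of Lemma~\ref{lem:noise} fails for $(U,V)$. By the second item of Lemma~\ref{lem:reduction}, the first assumption fails with probability at most $2^{-nN/24}\le2^{-n/4}$. For the second assumption, apply the third item of Lemma~\ref{lem:reduction} to the event that $z_{i+1},\ldots,z_t$ is not typical. By Lemma~\ref{lem:typical}, $\Exn[\beta(U,V)]\le2^{-n}$, so $\beta(U,V)>2^{-n/4}$ with probability at most $2^{-3n/4}$. This proves Equation~\eqref{eq:rare}.

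It follows that $2^{-n}\,\Exn|\Sig(U,V)|\le3\cdot2^{-n/4}$. By the first item of Lemma~\ref{lem:reduction}, $B$ is $(K,\delta)$-blind, with
$$\delta\le2K^3\cdot qm^2\cdot3\cdot2^{-n/4}\le6n^2K^3m^4\,2^{-n/4}\le6n^2\,2^{-3n/40}\le2^{-n/20}.$$
\end{proof}

\subsection{Better Constants}

The next theorem holds for every $\eps$, and is of interest mainly for $\eps=1$.

\begin{theorem}\label{thm:const2}
Fix $\alpha,c>0$. Let $B$ be a $q$-pass program of length $m\le2^{\alpha n}$ and width $d\ge2$, with $q\log d\le cn^2$. Assume one of the following:
\begin{enumerate}
\item $\alpha<\frac13$ and $c<\frac{(1-3\alpha)^2}{14}$.
\item $q=1$, $\alpha<\frac12$ and $c<\frac{(1-2\alpha)^2}{6}$.
\end{enumerate}
Then $B$ is $(2^{n/3},2^{-\Omega(n)})$-blind. In particular, if its outputs have size at most $2^{3n/5}$, its success probability is $2^{-\Omega(n)}$. The hidden constants depend only on $\alpha$ and $c$.
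\end{theorem}

\begin{proof}
Again the bound on the success probability follows from Lemma~\ref{lem:blind}. In both cases, $\tau>0$ is a constant that is small enough in terms of $\alpha$ and $c$, and $K=2^\ell$.

\subsubsection*{Many Passes:}

Let $\gamma=1-3\alpha$, $\ell=\lfloor\gamma n/7\rfloor$ and $h=\lfloor(3\gamma/7-\tau)n\rfloor$. By Lemmas~\ref{lem:intervals} and~\ref{lem:moments}, and the first two items of Lemma~\ref{lem:reduction}, $B$ is $(K,\delta)$-blind, with
$$\delta\le2K^3qm^2\left(mK2^{h-n}+16\,d^q\,2^{-\ell h-\ell^2/2}\right).$$
We have $q\le cn^2$ and $K^4m^3\,2^{h-n}\le2^{-\tau n}$, so the first term contributes $2^{-\Omega(n)}$. Also,
$$\ell h+\frac{\ell^2}{2}=\left(\frac{\gamma^2}{14}-\frac{\gamma\tau}{7}\right)n^2-O(n),$$
so the second term contributes $2^{-\Omega(n^2)}$.

\subsubsection*{One Pass:}

Here it is enough to truncate prefixes, which saves a factor of $K^2$. Let $\gamma=1-2\alpha$, $\ell=\lfloor\gamma n/3\rfloor$ and $h=\lfloor(\gamma/3-\tau)n\rfloor$. Remove the unreachable vertices, and define, layer by layer,
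$$f_v(x)=\frac{\Prx\left[\,V_t=v,\text{ and }f_{V_i}(x)\le K\text{ for all }i<t\,\right]}{p(v)},$$
where $t$ is the layer of $v$. Let $g_v(x)$ be $f_v(x)$ if $f_v(x)\le K$, and 0 otherwise. This makes $B$ a $K$-truncated program: summing over the last edge, as in Lemma~\ref{lem:intervals}, gives soundness with equality.

Let $E$ be the event that $x\in\Sig(V_t)$ for some $t$. Then $\Prx[\Lambda=\lambda,\ \neg E]=g_\lambda(x)\,p(\lambda)$, which gives Equation~\eqref{eq:blind}. Splitting $E$ by the first vertex at which $x$ is significant, and using $f_v\le2K$ and Lemma~\ref{lem:moments},
$$\Pr[E]=2^{-n}\sum_vp(v)\sum_{x\in\Sig(v)}f_v(x)\le2Km\left(mK2^{h-n}+16\,d\,2^{-\ell h-\ell^2/2}\right).$$
Now $K^2m^2\,2^{h-n}\le2^{-\tau n}$ and $\ell h+\frac{\ell^2}{2}=\big(\frac{\gamma^2}{6}-\frac{\gamma\tau}{3}\big)n^2-O(n)$. Hence $\Pr[E]\le2^{-\Omega(n)}$.
\end{proof}

\section{A Matching Upper Bound}\label{sec:upper}

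The algorithm below adapts the block Wiedemann method~\cite{Wie,Cop}. Liu, Nguyen and Yang~\cite{LNY} already observed that Wiedemann's algorithm handles the case of $O(n)$ passes. We include a proof for all $q$, which is short because the matrices are random.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $r=\lfloor(q+2)/3\rfloor$ and $k=2\lceil n/r\rceil+16$. Then $k=O(n/q)$ and $rk=O(n)$. We use $n+2k$ samples, and work modulo~2. The first $n$ strings $a_t$ are the rows of an $n\times n$ matrix $A$. The next $k$ are the rows of a $k\times n$ matrix $C$, and the last $k$ are the columns of an $n\times k$ matrix $D$. The labels provide the vectors $b=Ax$ and $Cx$. Define
$$L=\begin{pmatrix}C\\ CA\\ \vdots\\ CA^{r-1}\end{pmatrix},\qquad R=\begin{pmatrix}D&AD&\cdots&A^{r-1}D\end{pmatrix}.$$

\subsubsection*{The Algorithm:}

The first pass stores $C$, $D$, $b$ and $Cx$. One further pass suffices to multiply a stored matrix by $A$ from the left, a row at a time. In $2r-2$ passes we compute $A^iD$ and $A^ib$ for $i=1,\ldots,2r-2$. We keep only the current pair, together with all the products $CA^iD$ and $CA^ib$ for $i\ge0$. These determine $LR$, whose blocks are $CA^{i+j}D$. Together with $Cx$ they also determine $Lx$, since $CA^ix=CA^{i-1}b$ for $i\ge1$.

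We find a solution $y\in\bits^{rk}$ of $LRy=Lx$, if one exists. Exhaustive search does this in $O(n)$ additional bits. In $r-1$ more passes we compute $Ry$ by Horner's rule, and output it.

The number of passes is $3r-2\le q$, and the memory is $O(nk+rk^2)=O(n^2/q)$. If $R$ has rank $n$, a solution $y$ exists. If $L$ also has rank $n$, every solution satisfies $Ry=x$.

\subsubsection*{The Ranks:}

The columns of $R$ form $k$ chains $u,Au,\ldots,A^{r-1}u$, one for each column $u$ of $D$. Examine the chains one after another, a vector at a time. Accept a vector if it lies outside the span of the vectors examined before it. Otherwise, reject it and abandon its chain.

Each examined vector is either a new column of $D$, or the image under $A$ of the vector that was just accepted. That vector is linearly independent of all vectors on which $A$ was evaluated before. So the examined vectors are independent and uniform, and we may regard them as the beginning of an infinite sequence of such vectors.

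Suppose that $R$ has rank less than $n$. Then fewer than $n/r\le k/2$ chains are accepted in full. So more than $k/2$ vectors are rejected before the span is the whole space, and hence the first $n+k/2$ vectors of the sequence do not span it. By a union bound over hyperplanes, this has probability at most $2^{-k/2}\le2^{-9}$. The same argument applies to the transpose of $L$. Thus the algorithm fails with probability at most $2^{-8}<0.01$.
\end{proof}

\end{document}
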